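# DropGNN Equivalence Is C₌P-Complete at Every Depth Beyond One

Claude

*Autonomous unpublished manuscript*

## Abstract

A Dropout Graph Neural Network (DropGNN) runs message passing many times, deletes random nodes in each run, and aggregates the results. The expressive power of a GNN architecture is usually described by an efficient Weisfeiler-Leman-type test or by a family of homomorphism counts. We show that DropGNNs have no description of the first kind unless P = NP, and none of the second kind at all. Our main result is that deciding whether two neighborhoods are indistinguishable for all DropGNNs is complete for the exact counting class C₌P. This holds for every rational dropout probability, for every depth of at least two, and for unlimited depth. We also show that one run of a three-layer DropGNN can reproduce any sampling experiment given by Boolean formulas. Under a standard cryptographic assumption, this yields neighborhoods that an idealized DropGNN separates in one run, but that no polynomial-size DropGNN of the same depth separates in polynomially many runs.

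## 1 Introduction

Much of the theory of Graph Neural Networks (GNNs) rests on one fact: a message passing GNN can distinguish two nodes exactly when the Weisfeiler-Leman (WL) test does [16, 26]. A question about all possible networks thus becomes a simple computation on two graphs. Similar descriptions are known for many stronger architectures.

Papp, Martinkus, Faber and Wattenhofer [20] introduced DropGNNs, which go beyond the WL test by observing randomly damaged copies of the input. They asked what this approach can and cannot do in general. With port numbers, they proved that dropouts distinguish all non-isomorphic neighborhoods. Without port numbers, they found neighborhoods that look identical when at most two nodes drop out, although larger dropouts separate these. This suggests two possible answers: unrestricted dropouts might distinguish everything, or their power might be captured by another refinement test.

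We show that the first answer is false, and that the second is false unless P = NP. The difference between the dropout distributions of two graphs can be made to vanish exactly when a given Boolean circuit accepts half of its inputs, regardless of the number of layers or runs.

**Our contributions.** We first determine the complexity of DropGNN equivalence at every depth: it is trivial for one layer and C₌P-complete otherwise. The hardness persists if each run is processed by the $k$-dimensional WL test. We then prove unconditionally that no family of homomorphism counts characterizes DropGNNs.

Finally, we consider a limited number of runs at fixed depth. Telling whether one run suffices or exponentially many are needed is as hard as quadratic residuosity. The useful dropout probabilities can be confined to any prescribed interval. Moreover, the usual analysis through injective functions can overestimate what efficient networks achieve.

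## 2 Related Work

The closest earlier results are Theorems 3 and 4 of [20], described above. Papp and Wattenhofer [21] extended the negative example to any fixed number of removed or marked nodes, at bounded depth. Deterministic node deletion was studied in [4, 8], and architectures that delete or mark one node at a time are bounded by 3-WL [11]. Whenever the number of deletions is fixed, equivalence can be decided in polynomial time by enumeration. Homomorphism counts characterize the WL test [9] and many subgraph GNNs [27], but not every natural graph equivalence [15].

Random features with enough precision make GNNs universal [2]. For a fixed palette of random colors, Nerem et al. [17] proved exponential lower bounds on the number of trials. Like us, they connect hexagons and pairs of triangles through the parity gadgets of Cai, Fürer and Immerman [7]. In their graphs, a difference is revealed with small positive probability. We need the differences to cancel exactly, under the control of a circuit. Gadgets that permit only even permutations were also used by Ivanov [13], to build graphs that share many node-deleted subgraphs.

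Other graph equivalences are known to be hard. Having the same number of cliques of every size is C₌P-complete [6]. Equivalence under $k$-WL is coNP-hard when $k$ is part of the input [22], and a recent preprint shows EXPTIME-completeness [19]. In our setting, the hardness already arises for two rounds of ordinary message passing.

Our encoding of circuits as tensor networks follows the style of holographic algorithms [24]. Our fixed-depth constructions use the randomized encodings of Applebaum, Ishai and Kushilevitz [3], and von Neumann's method for extracting fair bits.

## 3 The dropout test

### 3.1 About DropGNNs

All graphs are finite, simple and undirected. None of our constructions uses node features.

The *$0$-view* of a node is a constant. Its *$(i+1)$-view* consists of its $i$-view and the multiset of $i$-views of its neighbors. The *$\infty$-view* is the sequence of all these. A $d$-layer GNN computes a function of the $d$-view, and with `sum` aggregation this function can be injective on any finite set of views [26].

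Fix $p\in(0,1)$ and put $q=1-p$. In a *run*, each node is removed independently with probability $p$. As in [20], we study the embedding of a given node $u$. Runs that remove $u$ tell it nothing, so we only count runs in which it survives. Let $\mathcal V_{p,d}(G,u)$ be the distribution of the $d$-view of $u$ in such a run. Two rooted graphs are **$(p,d)$-equivalent** if these distributions agree.

This is exactly the limit of $d$-layer DropGNNs. If the distributions agree, then the output at $u$ has the same distribution in both graphs, for every number of runs and every run aggregation. If they differ, then some view has different probabilities in the two graphs, and averaging its indicator over enough runs separates them.

### 3.2 Idea and motivation

The probability of a view is a sum over exponentially many dropout combinations, so one may hope to encode a counting problem in it. The difficulty is that *every* view must be equally likely in the two graphs whenever the count takes the desired value. Dropouts break most symmetries, so a deep network often sees almost the entire surviving graph. We therefore cannot hide the circuit from the network. Instead, we make the observable differences cancel.

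### 3.3 Motivational examples

The following examples outline the mechanism. The full construction is in Appendix A.

**Example 1.** Consider the hexagon $C_6$ and the two triangles $2C_3$, each joined to a central node as in Figure 3 of [20]. Together they have 16 induced subgraphs up to isomorphism, counting the empty graph. Message passing sees only 15 possibilities, since it confuses the two intact graphs. Apply dropouts to each of the 16 subgraphs. The resulting distributions lie in a 15-dimensional space, so they are linearly dependent.

**Example 2.** Attach these 16 graphs to a frame whose symmetries are the even permutations of the 16 positions. Obtain a second graph by exchanging two positions. Seen from a node fixed by all symmetries, the two dropout distributions differ by the image of an alternating sum. This sum vanishes, as a determinant with dependent rows does.

**Example 3.** An alternating sum also ignores any part of one row that is spanned by the other rows. By choosing these other rows, we can erase all unwanted terms from a dropout distribution. What remains can be the sum over the truth table of a gate. Further symmetries then connect the gates into a circuit.

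## 4 Theoretical analysis

### 4.1 Expressive power of DropGNNs

For a Boolean circuit $\Phi$, let $\operatorname{gap}(\Phi)=\sum_x(-1)^{\Phi(x)}$. We call $\Phi$ *balanced* if its gap is zero. Recognizing balanced circuits is complete for C₌P [10, 25]. This class contains coNP, and it is not contained in the polynomial hierarchy unless the hierarchy collapses [23].

**Theorem 1.** *Fix $d\in\{2,3,\dots\}\cup\{\infty\}$ and a rational $p\in(0,1)$. Deciding whether two rooted graphs are $(p,d)$-equivalent is C₌P-complete under polynomial-time many-one reductions. So is deciding whether they are $(p,d)$-equivalent for all $p\in(0,1)$.*

For $d=1$, one only has to compare the degrees of the roots. For every other depth, no polynomial-time test captures DropGNNs unless P = NP. Unless the hierarchy collapses, neither equivalence nor inequivalence even has efficiently checkable certificates.

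The main step is a single construction that handles all large depths and all dropout probabilities.

**Theorem 2.** *Given a circuit $\Phi$, one can construct in polynomial time two graphs $G_0,G_1$ on the same nodes, all within distance two of a node $u$, with the following properties.*

1. *If $\Phi$ is balanced, then $\mathcal V_{p,d}(G_0,v)=\mathcal V_{p,d}(G_1,v)$ for every node $v$, every $p\in(0,1)$ and every $d\le\infty$.*
2. *Otherwise, $\mathcal V_{p,4}(G_0,u)\ne\mathcal V_{p,4}(G_1,u)$ for every $p\in(0,1)$.*
3. *In both cases, $G_0$ and $G_1$ are not isomorphic.*

In the balanced case, `mean` run aggregation gives every node the same limiting embedding in both graphs. Hence no graph readout of these limits separates them either.

A stronger base network does not remove the difficulty.

**Corollary 1.** *For every fixed $k\ge2$, Theorem 1 with $d=\infty$ remains true if the view of a node is replaced by its stable $k$-WL color in the surviving graph.*

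We can also exclude the other standard description of expressiveness, without any complexity assumption.

**Theorem 3.** *Fix $p\in(0,1)$. There is no class $\mathcal F$ of rooted graphs such that two rooted graphs are $(p,\infty)$-equivalent exactly when each $F\in\mathcal F$ has equally many root-preserving homomorphisms to both.*

We prove Theorem 2 and Corollary 1 in Appendix A, Theorem 1 in Appendix B, and Theorem 3 in Appendix C.

### 4.2 Required number of runs

Exact equivalence is sensitive to very rare events. One might therefore hope for a simpler picture with few runs. Let $\Delta_p$ be the total variation distance between the two view distributions. The best possible advantage of one run is $\Delta_p$, and that of $r$ runs is at most $r\Delta_p$.

A *sampler* is a list $f$ of Boolean formulas in two bit strings $a$ and $y$. Let $\mathcal D_p(f)$ be the distribution of $(a,f(a,y))$, where each bit of $a$ is zero with probability $p$, the string $y$ is uniform, and all bits are independent.

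**Theorem 4.** *Fix a finite $d\ge3$ and $\delta\in(0,\frac12)$. Given samplers $f_0,f_1$ with the same input and output lengths, one can construct in polynomial time rooted graphs $(G_0,u),(G_1,u)$ with the following properties.*

1. *For every $p\in(0,1)$, a single randomized map turns $\mathcal D_p(f_b)$ into $\mathcal V_{p,d}(G_b,u)$ for both $b=0,1$. Given coins of bias $p$, it runs in polynomial time and outputs the view as a tree.*
2. *For every $p\in[\delta,1-\delta]$, a single map turns $\mathcal V_{p,d}(G_b,u)$ into a distribution within distance $0.01$ of $\mathcal D_p(f_b)$ for both $b=0,1$.*

Thus a run reveals one sample and nothing else about $b$. Below, $\gamma$ denotes the number of nodes.

**Corollary 2.** *Fix a finite $d\ge3$.*

1. *For some $c>0$, telling pairs with $\Delta_{1/2}\ge0.9$ from pairs with $\Delta_p\le2^{-\gamma^c}$ for all $p$ is at least as hard as quadratic residuosity.*
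2. *For any $0<\alpha<\beta<1$ and $\eta>0$, there are arbitrarily large pairs with $\Delta_p\ge0.9$ on $[\alpha,\beta]$ and $\Delta_p\le2^{-\gamma^{\Omega(1)}}$ outside $[\alpha-\eta,\beta+\eta]$.*
3. *Suppose that some pseudorandom generator in $\mathrm{NC}^1$ is secure against polynomial-size circuits. Then there is a sequence of pairs with $\Delta_{1/2}\ge0.9$ on which every efficient $d$-layer DropGNN has negligible advantage at $u$, for every choice of $p=p(\gamma)$. Here, efficient means polynomially many runs, with all components computed by polynomial-size Boolean circuits.*

By the second part, the choice $p=1/(1+\gamma)$ of [20], which is optimal for observing 1-dropouts, can be exponentially worse than another choice. The third part has no analogue for standard GNNs, where small networks already match the WL test [1]. The proofs are in Appendix D.

## 5 Conclusion

We have determined the complexity of DropGNN equivalence at every depth, and shown that the usual descriptions of expressiveness do not extend to random dropouts.

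These are worst-case results, and the constant-size gadgets in Theorem 2 are extremely large. The results concern actual node removal, as in the theory of [20], whereas the experiments there set features to zero. They also concern the distribution at each node, and not the joint fluctuations of different nodes after finitely many runs. It remains open whether equivalence is tractable on graphs of very small degree, such as molecules.

**Societal Impact.** This work is theoretical, and we expect no direct societal effects.

## A Proof of Theorem 2

### A.1 Pieces

A *piece* is a subgraph whose nodes are all adjacent to one further node, its *slot*, and have no other outside neighbors.

Replacing a piece $C_6$ by $2C_3$ does not change the view of any outside node. Indeed, by induction on $i$, the six nodes have one common $i$-view in both graphs, and every other node keeps its $i$-view.

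Let $\mathcal A$ be the set of isomorphism types of induced subgraphs of $C_6$ or $2C_3$, excluding $C_6$ itself. For $A\in\mathcal A\cup\{C_6\}$, let $z(A)\in\mathbb R^{\mathcal A}$ be the distribution of the surviving part of $A$, where an intact $C_6$ is recorded as $2C_3$.

The vectors $z(A)$ with $A\in\mathcal A$ form a basis. When ordered by size, they form a triangular matrix with diagonal entries $q^{|A|}$.

Let $P_5$ be the path on five nodes. Among the basis vectors, only $z(2C_3)$ is nonzero at $2C_3$, and only $z(P_5)$ is nonzero at $P_5$. These two coordinates of $z(C_6)$ are $q^6$ and $6pq^5$. Hence

$$z(C_6)=z(2C_3)+6p\,z(P_5)+(\text{a combination of the other basis vectors}).\tag{1}$$

### A.2 Circuits

We may assume that $\Phi$ consists of inputs with one outgoing wire, NAND gates, gates that copy one wire to two, and sinks. We may also assume that the output wire leads from a NAND gate to a sink. Subdivide every other wire by an identity gate. We call all these components *sites*. A site $t$ has a set $E(t)$ of at most three wires.

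Give each wire $e$ its own copy $X_e$ of $\mathbb Z_3$, and let $\Omega_t=\prod_{e\in E(t)}X_e$. We write a wire value $\beta\in\{0,1\}$ as $\beta$ at the tail of the wire and as $1-\beta$ at its head. Let $R_t\subseteq\Omega_t$ consist of the $0/1$ tuples consistent with site $t$ under this convention. Inputs and sinks allow both values.

For $a,b\in\mathbb Z_3$, let $\kappa(a,b)\in\{0,1,-1\}$ be congruent to $b-a$. For $\omega=(\omega_t)_t\in\prod_t\Omega_t$, put

$$\kappa(\omega)=\prod_e\kappa\big(\omega_{\mathrm{tail}(e)}(e),\,\omega_{\mathrm{head}(e)}(e)\big).$$

For $\omega\in\prod_tR_t$, this is nonzero exactly when $\omega$ describes a computation of $\Phi$. A wire of value $\beta$ then contributes $(-1)^\beta$. The two halves of a subdivided wire cancel, so

$$\sum_{\omega\in\prod_tR_t}\kappa(\omega)=\operatorname{gap}(\Phi).\tag{2}$$

We also need the identity

$$\sum_{h\in\operatorname{Sym}(\mathbb Z_3):\ ha=a',\ hb=b'}\operatorname{sgn}(h)=\kappa(a,b)\,\kappa(a',b').\tag{3}$$

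If $a=b$ or $a'=b'$, the sum is empty or has two terms of opposite sign. Otherwise it has a single term, which is even exactly when $b-a=b'-a'$.

### A.3 Tables

A *word* at site $t$ is a map $w:\Omega_t\to\mathcal A$. The *unit word* $1_\omega$ has $P_5$ at $\omega$ and $2C_3$ everywhere else. Let $I_t$ consist of all non-unit words and one extra symbol $*$.

Site $t$ receives a table of slots $(t,i,\omega)$, with rows $i\in I_t$ and columns $\omega\in\Omega_t$. We assign pieces as follows.

- In the row of a word $w$, column $\omega$ holds $w(\omega)$.
- In row $*$, column $\omega$ holds $C_6$ if $\omega\in R_t$, and $2C_3$ otherwise.

An *outcome* assigns an element of $\mathcal A$ to every slot. Dropouts within the pieces produce a random outcome. Its distribution $\mu$ is the tensor product of the vectors $z(\cdot)$ of all pieces.

The group

$$\Lambda=\prod_t\operatorname{Sym}(I_t)\times\prod_e\operatorname{Sym}(X_e)$$

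acts on slots by $(\pi,h)(t,i,\omega)=(t,\pi_ti,h\omega)$. It therefore acts on outcomes and their distributions.

Each $h$ also permutes the words at $t$, by $(hw)(h\omega)=w(\omega)$, and maps $1_\omega$ to $1_{h\omega}$. Let $\varepsilon_t(h)$ be the sign of its permutation of the non-unit words. Define a homomorphism $\chi:\Lambda\to\{\pm1\}$ and a vector $\nu$ by

$$\chi(\pi,h)=\prod_t\operatorname{sgn}(\pi_t)\,\varepsilon_t(h)\cdot\prod_e\operatorname{sgn}(h_e),\qquad \nu=\sum_{g\in\Lambda}\chi(g)\,g\mu.$$

**Lemma 1.** *For every $p\in(0,1)$, we have $\nu=0$ if and only if $\Phi$ is balanced.*

*Proof.* The vectors $z_w=\bigotimes_\omega z(w(\omega))$ form a basis of the space of one row at $t$. Row $w$ has distribution $z_w$. By (1), row $*$ has distribution

$$6p\sum_{\omega\in R_t}z_{1_\omega}+(\text{a combination of the }z_w\text{ with }w\text{ non-unit}).$$

Let $\mu_t$ be the distribution of the whole table, and put $\operatorname{Alt}_t=\sum_{\pi\in\operatorname{Sym}(I_t)}\operatorname{sgn}(\pi)\pi$. This operator annihilates every tensor product with two equal rows. Therefore

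$$\operatorname{Alt}_t\mu_t=6p\sum_{\omega\in R_t}f_{t,\omega},\qquad\text{where }f_{t,\omega}=\operatorname{Alt}_t\Big(z_{1_\omega}\otimes\bigotimes_{w\text{ non-unit}}z_w\Big).$$

The vectors $f_{t,\omega}$ for $\omega\in\Omega_t$ are nonzero and have disjoint supports in the product basis. Hence they are linearly independent.

Permuting the columns by $h$ commutes with $\operatorname{Alt}_t$ and replaces each $z_w$ by $z_{hw}$. Restoring the order of the non-unit words gives $hf_{t,\omega}=\varepsilon_t(h)f_{t,h\omega}$. This factor cancels the one in $\chi$, so

$$\nu=(6p)^{\#\text{sites}}\sum_{\omega\in\prod_tR_t}\ \sum_h\Big(\prod_e\operatorname{sgn}h_e\Big)\bigotimes_tf_{t,h\omega_t}.$$

Applying (3) to each wire and then using (2), we obtain

$$\nu=(6p)^{\#\text{sites}}\operatorname{gap}(\Phi)\sum_{\omega'\in\prod_t\Omega_t}\kappa(\omega')\bigotimes_tf_{t,\omega'_t}.$$

The last sum is nonzero by linear independence. ∎

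### A.4 The graphs

**The frame.** We first build a colored graph with symmetry group $\Lambda$. Take each set $I_t$ and each set $X_e$ as a color class of nodes. On each factor of $\Lambda$, the homomorphism $\chi$ is either trivial or the sign. Let $Y_1,\dots,Y_m$ be the classes on which it is the sign, and fix a reference ordering of each. They include all $I_t$, so $m\ge1$.

Add a color class $B_0=\{0\}$ and color classes $B_1,\dots,B_m$, each a copy of $\mathbb Z_2$. For each $j$, consider all tuples $(a,y_1,\dots,y_{|Y_j|},a')$ such that $a\in B_{j-1}$, the $y_i$ form an ordering of $Y_j$, and $a'\in B_j$ equals $a$ plus the parity of this ordering.

Represent each tuple by a new node, and join it to each of its entries by a path of length two. Tuple nodes get a new color for each $j$. The middle nodes of the paths get a new color for each $j$ and each position in the tuple. This completes the *frame*.

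A color-preserving permutation of the classes $I_t,X_e,B_j$ extends to the frame exactly when it preserves the sets of tuples, and the extension is then unique. This happens exactly when, for each $j$, its shift on $B_j$ equals its shift on $B_{j-1}$ plus its parity on $Y_j$. Hence the color-preserving automorphisms of the frame correspond bijectively to the elements $g\in\Lambda$, and

$$g\text{ exchanges the two nodes of }B_m\iff\chi(g)=-1.\tag{4}$$

Now add each slot $(t,i,\omega)$ as a node, adjacent to $i\in I_t$ and to $\omega(e)\in X_e$ for all $e\in E(t)$. Each automorphism extends uniquely to the slots, by the action in A.3. Finally, attach the pieces.

**Two copies.** Take two copies of this graph, with different colors, and identify their pairs $B_m$ into one color class. In $G_b$, node $a\in B_m$ of the first copy is identified with node $a+b$ of the second. We name the two shared nodes as in the first copy. Add a root $u$ adjacent to all frame nodes and all slots.

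**Removing the colors.** Let $n$ be the number of nodes so far, and number the color classes $1,2,\dots$. Attach $2nj$ new leaves to every frame node of class $j$, and forget the colors. This completes $G_0$ and $G_1$.

A frame node of class $j$ now has degree in $(2nj,\,2nj+n)$, and every other node has degree below $n$. All nodes are within distance two of $u$. The sets $I_t$ have bounded size, so $n$ is linear in the size of $\Phi$ and the construction takes polynomial time. It does not depend on $p$.

### A.5 The balanced case

Call a node *private* to a copy if it belongs to that copy, or is a leaf attached to it, excluding the shared pair and its leaves. The construction is symmetric in the two copies, up to renaming the shared pair. We may therefore assume that $v$ is not private to the second copy.

Let $S_b$ be $G_b$ without the pieces of the second copy. For a distribution $\lambda$ on outcomes, let $L_b(\lambda)$ be the distribution of the view of $v$ in the following experiment:

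1. Draw an outcome from $\lambda$, and attach its graphs as pieces to the slots of the second copy.
2. Independently, apply dropouts to the nodes of $S_b$ other than $v$.

The map $L_b$ is linear. By A.1, we have $\mathcal V_{p,d}(G_b,v)=L_b(\mu)$.

Let $g\in\Lambda$ act on the private nodes of the second copy, carrying their leaves along, and let it fix all other nodes. By (4), this is an automorphism of $S_b$ if $\chi(g)=1$, and an isomorphism $S_b\to S_{1-b}$ otherwise. It fixes $v$ and preserves the dropout probabilities. Hence

$$L_0(\mu)=L_0(g\mu)\ \text{ if }\chi(g)=1,\qquad L_1(\mu)=L_0(g\mu)\ \text{ if }\chi(g)=-1.$$

Each case covers half of $\Lambda$, so

$$L_0(\mu)-L_1(\mu)=\frac{2}{|\Lambda|}L_0(\nu).$$

If $\Phi$ is balanced, this is zero by Lemma 1.

### A.6 The unbalanced case

Put $J_j=(2nj-n,\,2nj]$. Call a run *legible* if $u$ keeps all its neighbors and, for each $j$, the number of distinct values in $J_j$ among their degrees equals the size of class $j$.

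Legibility can be read from the 2-view of $u$. It has positive probability, because a node of class $j$ can reach any of the $n$ values in $J_j$ by losing leaves. It is also independent of the dropouts within the pieces.

Only frame nodes of class at least $j$ can have a degree in $J_j$. By downward induction on $j$, in a legible run the nodes of class $j$ have distinct degrees, all in $J_j$. Degrees thus identify the frame nodes and reveal their colors. The 3-view of $u$ then reveals the edges of the frame and the frame neighbors of every slot.

The 4-view also reveals the recorded outcome at every slot. The surviving piece consists of the slot's neighbors of degree at most three, and $u$ learns their 2-views. If this piece is nonempty, the slot itself has degree at least four. So $u$ learns the degree of each piece node within the piece, and the degrees of its neighbors there. Members of $\mathcal A$ have distinct degree sequences, except for $P_5$ and the union of a triangle and an edge. These two differ in whether the nodes of degree one are adjacent.

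We can therefore apply the following randomized test to a legible view. For each copy, independently choose a uniformly random color-preserving isomorphism to the standard frame. This labels the slots and produces two outcomes $O_1,O_2$. Let $\xi=1$ if the two isomorphisms agree on the shared pair, and $\xi=-1$ otherwise.

Conditioned on legibility in $G_b$, the triple $(O_1,O_2,\xi)$ is distributed as

$$\big(g_1W_1,\ g_2W_2,\ (-1)^b\chi(g_1)\chi(g_2)\big),$$

where $g_1,g_2$ are uniform in $\Lambda$, the outcomes $W_1,W_2$ follow $\mu$, and all four are independent. Consequently, for every outcome $o$,

$$\mathbb E\big[\xi\cdot\mathbf 1\{\text{legible},\ O_1=O_2=o\}\big]=(-1)^b\Pr[\text{legible}]\,\frac{\nu(o)^2}{|\Lambda|^2}.$$

If $\Phi$ is unbalanced, Lemma 1 provides an $o$ with $\nu(o)\ne0$. The expectation then has opposite signs in the two graphs, so their 4-view distributions differ.

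### A.7 The graphs are not isomorphic

Suppose that there is an isomorphism $G_0\to G_1$. By the degrees, it preserves the frame and its colors. It fixes $u$, the only node adjacent to the whole frame, so it also preserves the set of slots. It thus induces $g_1,g_2\in\Lambda$ that preserve the assignment of pieces. By (4), they satisfy $\chi(g_1)\chi(g_2)=-1$.

We show that every $g=(\pi,h)$ preserving the pieces has $\chi(g)=1$, which is a contradiction.

Row $*$ is the only row of its table containing a $C_6$. It is therefore fixed, and $hR_t=R_t$. On the other rows, we must have $\pi_tw=hw$. Hence $\operatorname{sgn}(\pi_t)=\varepsilon_t(h)$, and $\chi(g)=\prod_e\operatorname{sgn}(h_e)$.

Each $R_t$ projects onto $\{0,1\}$ at each of its wires. So each $h_e$ is the identity or the transposition $(0\;1)$. An identity gate forces the same choice on its two wires, and their signs cancel. On the output wire, $h_e$ is the identity, because NAND outputs $0$ on one input and $1$ on three. Thus $\chi(g)=1$, which completes the proof of Theorem 2. ∎

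### A.8 Proof of Corollary 1

We use the folklore indexing. The stable $k$-WL color of a node is then its type in counting logic with $k+1$ variables [7].

For every graph $F$ of treewidth above $k$, there are $k$-WL-equivalent graphs with different numbers of homomorphisms from $F$ [18]. Take such graphs $Z,Z'$ for $F=K_{k+2}$. Let $\mathcal A$ contain one representative of each $k$-WL class on at most $|Z|$ nodes, including $Z'$. Record surviving pieces by their representatives.

The vectors $z(A)$ for $A\in\mathcal A$ again form a triangular basis. Let $P\in\mathcal A$ be a largest representative whose class occurs a different number of times among the induced subgraphs of $Z$ and of $Z'$. One exists because their clique counts differ. By triangularity, (1) holds with $Z,Z',P$ in place of $C_6,2C_3,P_5$, and with a nonzero coefficient in place of $6p$. We run the construction with these pieces.

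Only two steps referred to views. First, replacing a piece by an equivalent one preserves the types of all outside nodes. In the bijective pebble game [12], one plays a winning strategy on the piece and the identity elsewhere.

Second, the type of $u$ reveals the outcomes in a legible run. Each frame node is definable by its degree. So $u$, each slot and each piece are definable by two-variable counting formulas. Relativizing sentences to a piece then determines its $k$-WL class.

Hence A.5 and A.6 apply unchanged. The upper bound in B.1 also applies, since $k$-WL runs in polynomial time. ∎

## B Proof of Theorem 1

Theorem 2 proves both hardness claims for $d\ge4$, including $d=\infty$. It remains to prove the upper bound and to treat $d\in\{2,3\}$.

### B.1 Membership in C₌P

The class C₌P consists of the zero sets of GapP functions. An exponential sum of polynomial-time computable integers is a GapP function [10].

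Two distributions agree exactly when their squared Euclidean distance is zero. For view distributions, this distance is a signed sum over pairs of dropout combinations. Each term is the product of their probabilities and the indicator that their views agree. Color refinement computes this indicator in polynomial time, also for $d=\infty$. Clearing denominators gives a GapP function.

On graphs with at most $n$ nodes, the probability of a view is a polynomial in $p$ of degree below $n$. To test all $p$, we therefore add the squared distances at $p=i/(n+1)$ for $i=1,\dots,n$.

### B.2 Tools for fixed depth

We use two known facts.

**Views are trees** [14]. Two nodes have the same $d$-view exactly when their rooted trees of non-backtracking walks of length at most $d$ are isomorphic.

**Randomized encodings** [3]. From a list $F$ of Boolean formulas, one can construct in polynomial time a function $\hat F(v,\rho)$ in which each output bit reads at most four input bits. The value $F(v)$ can be decoded from $\hat F(v,\rho)$. Conversely, given only $F(v)$, a polynomial-time simulator samples the exact distribution of $\hat F(v,\rho)$ for uniform $\rho$.

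Our graphs contain *variable nodes*, whose survival indicators form a vector $x$. Some variables are grouped into disjoint pairs. Let $\sigma(x)$ list the unpaired variables and the sum of each pair. The *sign* of a pair $(x_i,x_i')$ is $x_i-x_i'$, and the pair is *live* if its sign is nonzero. For every $p$, conditioned on $\sigma$, the signs of the live pairs are independent and uniform.

A *form* is a sum of variables, possibly empty or with repetitions. The *histogram* of a multiset $M$ of forms is the polynomial $H_M(x)=\sum_{\lambda\in M}T^{\lambda(x)}$ in an indeterminate $T$.

**Lemma 2.** *Let $\varphi_0,\varphi_1$ be integer combinations of products of exactly $s\ge1$ variables, with repetitions allowed. Suppose that together they involve at most $s'$ pairs, and that their coefficients have total absolute value $c$. In time $\operatorname{poly}(c,2^{s+s'})$, one can construct multisets $M_0,M_1$ of forms with at most $s$ summands such that*

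$$H_{M_b}(x)=B_{\sigma(x)}(T)+\varphi_b(x)(T-1)^s,$$

*where $B_{\sigma}$ does not depend on $b$. If no product repeats a variable, then no form does.*

*Proof.* For bits, we have

$$x_{i_1}\cdots x_{i_s}(T-1)^s=\prod_{j=1}^s(T^{x_{i_j}}-1).$$

Expanding expresses $\varphi_b(x)(T-1)^s$ as a signed sum of terms $T^{\lambda(x)}$. For each negative term in either expansion, take the images of its form under all ways of swapping variables within the involved pairs. The resulting multiset is invariant under these swaps, so its histogram depends only on $\sigma(x)$. Adding the signed expansion for $b$ leaves all multiplicities nonnegative. This defines $M_b$. ∎

We call such a pair $(\varphi_0,\varphi_1)$ a *query*. Given a list of queries, the *transcript* for $b$ consists of $\sigma(x)$ and all values $\varphi_b(x)$.

Apply Lemma 2 to each query, and add a one-form multiset for each entry of $\sigma$. This gives multisets $M_b^1,M_b^2,\dots$. Their list of histograms and the transcript determine each other, through maps that do not depend on $b$.

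### B.3 Hardness for two and three layers

It suffices to reduce from balanced *formulas*. Given a circuit, introduce a variable for each gate. Output the claimed result if all gate values are consistent, and a fresh input bit otherwise. This is a formula whose gap is twice that of the circuit.

**The queries.** Let $F(y)$ be a formula, and let $\hat F$ be a randomized encoding of $(m,y)\mapsto m\oplus F(y)$. Write the inputs and outputs of $\hat F$ as signs. Call the inputs $v_1,\dots,v_\ell$, including the random bits, with $v_1=(-1)^m$. After padding, each output reads exactly four inputs.

For each $v_i$, take two pairs of variables, with signs $\alpha_i$ and $\beta_i$. We use three kinds of queries.

1. Each $\alpha_i$ is a query.
2. Consider an output of $\hat F$ that reads the set $J$ and has multilinear expansion $\sum_{I\subseteq J}c_I\prod_{i\in I}v_i$. It gives the query
$$16\sum_{I\subseteq J}c_I\prod_{i\in I}\beta_i\prod_{i\in J\setminus I}\alpha_i.$$
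3. Let $w_1,\dots,w_k$ list every $\alpha_i$ and $\beta_i$ twice, and $\alpha_1,\beta_1$ a third time. Take new pairs with signs $\tau_1,\dots,\tau_{k-1}$. The *chain* queries are
$$w_1\tau_1,\quad \tau_1w_2\tau_2,\quad\dots,\quad(-1)^b\tau_{k-1}w_k.$$

All queries are homogeneous multilinear integer polynomials in $x$, of degree at most four and of bounded size. Only the last one depends on $b$.

Condition on $\sigma$. If some pair is not live, then some chain query vanishes, say the $i$-th. If $i=k$, the two transcripts coincide. Otherwise, negating $\tau_i,\dots,\tau_{k-1}$ preserves the conditional distribution and changes only the sign of the last query. In either case, the two transcripts have the same conditional distribution.

Now suppose that all pairs are live, which happens with positive probability. Put $v_i=\alpha_i\beta_i$. Then $v$ and $\alpha$ are independent and uniform. A query of the second kind equals the corresponding output of $\hat F(v)$ times $16\prod_{i\in J}\alpha_i$. Given $v$ and $\alpha$, the chain is uniform subject to having product $(-1)^bv_1$.

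Hence the transcript and the pair $(m\oplus F(y),\,m\oplus b)$ can be generated from each other without knowing $b$. This pair is equivalent to $F(y)\oplus b$ together with an independent uniform bit. So the two transcripts have the same distribution exactly when $F$ is balanced.

**The graphs.** For each form in $M_b^j$, create a node adjacent to the variables of the form and to $5j$ private leaves. Join this node to $u$ by a private path of length $d-1$. The $d$-view of $u$ records its degree and, for each form node that it reaches, the number of surviving children.

Given $x$, these branches are independent. Let the indeterminate $U_i$ mark a reached form node with $i$ children. For $d=3$, let $U$ mark a branch that ends after its first node. The generating function of the view is then

$$\prod_{j,c}Q_{j,c}^{\,n_{j,c}},$$

where $n_{j,c}$ counts the forms in $M_b^j$ with value $c\in\{0,\dots,4\}$. Each $Q_{j,c}$ is an affine polynomial that does not depend on $b$, and its indeterminate of highest index is $U_{5j+c}$.

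These indices are distinct, so the $Q_{j,c}$ are algebraically independent. Different lists of histograms thus give linearly independent generating functions. Therefore the view distributions agree exactly when the transcript distributions do. For every $p$, this happens exactly when $F$ is balanced. ∎

## C Proof of Theorem 3

Suppose that $\mathcal F$ exists, and take $G_0,G_1$ from Theorem 2 for a balanced circuit. They have equal homomorphism counts from $\mathcal F$.

Form $G_b^t$ by replacing each node with $t$ independent copies and each edge with a complete bipartite graph. Root it at a copy of $u$. This multiplies the count from $F$ by $t^{|V(F)|-1}$, so $G_0^t$ and $G_1^t$ are $(p,\infty)$-equivalent.

Call two nodes *twins* if they have the same neighbors. Let the twin classes of $G_0$ have sizes $n_1,\dots,n_k$, where $k\ge2$. For large $t$, choose integers

$$w_i\in\big(tn_i-\tfrac{t}{2k},\ tn_i\big]$$

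with greatest common divisor one and with distinct subset sums. This is possible because coprime tuples have positive density, while coinciding subset sums lie on finitely many hyperplanes.

Let $H$ be an induced subgraph of $G_0^t$ that keeps $w_i$ nodes over class $i$, including the root. It omits fewer than $t/2$ nodes, so every original node keeps a copy and $H$ is connected. Its twin classes have pairwise distinct degrees.

Some run on $G_1^t$ must give the root the same $\infty$-view as in $H$. Let $H'$ be the component of the root in that run. The same views occur in $H$ and $H'$, so $H'$ splits by degree into $k$ classes. A node of class $i$ has $w_j$ neighbors in class $j$ if these classes are adjacent in $H$, and none otherwise.

Counting edges between adjacent classes shows that the class sizes in $H'$ are $\lambda w_i$ for a common $\lambda$. By coprimality, $\lambda$ is an integer. Since $H$ has more than half as many nodes as $G_1^t$, we get $\lambda=1$. Adjacent classes are then completely joined, and $H'\cong H$.

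Finally, $G_b$ can be recovered from any induced subgraph of $G_b^t$ that omits fewer than $t$ nodes: shrink each twin class of size $w$ to size $\lceil w/t\rceil$. Hence $G_0\cong G_1$, contradicting Theorem 2. ∎

## D Required number of runs

### D.1 Proof of Theorem 4

Apply a randomized encoding to $(b,a,y)\mapsto f_b(a,y)$, and absorb its random bits into $y$. By the decoder and the simulator, it suffices to treat the encoded samplers. We may thus assume that each output $f_{b,j}$ reads at most four bits, at the same positions for both $b$. Let $y$ have length $\ell\ge1$.

**The queries.** The bits of $a$ are unpaired variables. A *block* consists of $L$ pairs. It is *valid* if one of them is live, and its bit is then the first variable of its first live pair. Conditioned on $\sigma$, the bits of valid blocks are independent and uniform.

Take a block for each $y_i$. For each output $j$, take further blocks with bits $\tau_{j,1},\dots,\tau_{j,\ell}$, and put $\tau_{j,\ell+1}=0$. The $j$-th chain consists of the queries

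$$\varphi_{j,0}=f_{b,j}(a,y)\oplus\tau_{j,1},\qquad\varphi_{j,i}=\tau_{j,i}\oplus\tau_{j,i+1}\quad(1\le i\le\ell).$$

For $i\ge1$, we declare that $\varphi_{j,i}$ also reads the block of $y_i$. A query is *active* if all blocks that it reads are valid. Inactive queries are given the value zero. Activity is determined by $\sigma$.

Choose $L$ logarithmic in the number of blocks, so that all blocks are valid with probability at least $0.995$ whenever $p\in[\delta,1-\delta]$.

Each query is a Boolean function of $s=O(L)$ variables that vanishes at zero. It is thus a combination of nonempty monomials, with integer coefficients of absolute value at most $2^s$. Repeating variables brings all monomials to length $s$. So Lemma 2 applies and takes polynomial time.

Condition on $\sigma$ and on the bits of the valid $y$-blocks. The chains are then independent, and there are two cases for each.

- If the chain contains an inactive query, then its active queries are independent uniform bits. This holds because every proper subset of $\tau_{j,1},\ \tau_{j,1}\oplus\tau_{j,2},\ \dots,\ \tau_{j,\ell}$ is linearly independent over $\mathbb F_2$.
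- If the whole chain is active, then all of $y$ is defined, and the chain is uniform subject to having parity $f_{b,j}(a,y)$.

We can therefore generate the transcript from one sample of $\mathcal D_p(f_b)$ without knowing $b$: draw the pair sums, and fill in the chains accordingly. Conversely, when all blocks are valid, $a$ and the parities of the chains form an exact sample of $\mathcal D_p(f_b)$.

**The graphs.** Let $s^*$ be the largest value of $s$. For each form in $M_b^j$, create a node with $s^*+j$ children, and join it to the root by a path of length $d-2$. For each summand of the form, give a separate one of these children a leaf labeled by that variable. This defines a tree $\mathcal T_b$ with labeled leaves at depth $d$.

Let $\mathcal T_b[x]$ be the unlabeled tree that remains after deleting the leaves whose variable is zero. A form node reveals $j$ through its number of children, and its value through its number of grandchildren. So the isomorphism type of $\mathcal T_b[x]$ and the transcript determine each other, through maps that do not depend on $b$.

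Let $N$ bound the sizes of both trees. Successively for the depths $d-1,d-2,\dots,1$, replace every subtree rooted at that depth by $K$ copies, where $K=O(N^2)$ is chosen below. Then identify all leaves with the same label into one variable node. The result is a simple graph $G_b$ of polynomial size.

Every non-backtracking walk of length at most $d$ from the root moves downward. Given $x$, the view is therefore obtained by replicating $\mathcal T_b[x]$ and then deleting each node at depths $1,\dots,d-1$, together with its subtree, independently with probability $p$. This proves the first claim.

For the second claim, we recover $\mathcal T_b[x]$ from the bottom up. The *type* of a node is the isomorphism type of the subtree below its original in $\mathcal T_b[x]$. Types at depth $d-1$ are seen exactly.

If an original has $m\le N$ children of some type, then each of its copies retains $\operatorname{Bin}(mK,q)$ children of that type. Dividing by $qK$ and rounding recovers $m$. By Hoeffding's inequality, this fails with probability at most $2\exp(-\delta^2K/(2N))$.

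There are at most $K^dN^2$ pairs of a node and a type. Take $K=cN^2$ with a large constant $c=c(d,\delta)$. Then all roundings are correct with probability at least $0.995$. Together with the probability of an invalid block, the total error is at most $0.01$. ∎

### D.2 Proof of Corollary 2

By Theorem 4, $\Delta_p$ is at most the distance between $\mathcal D_p(f_0)$ and $\mathcal D_p(f_1)$. For $p\in[\delta,1-\delta]$, it is at least this distance minus $0.02$. In each case below, $\gamma$ is polynomially related to the parameter $k$.

**Part 1.** An instance of quadratic residuosity consists of a $k$-bit product $N$ of two large primes and a unit $t$ modulo $N$. Let $f_b(y)=t^by^2\bmod N$, where $y$ has $2k$ bits. Formulas for these functions can be constructed in polynomial time [5].

The residue of $y$ is within distance $2^{-k}$ of uniform. If $t$ is a square, the two distributions are thus within distance $2^{1-k}$. Otherwise, their supports share only non-units, and their distance exceeds $0.95$ once both primes exceed $100$.

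**Part 2.** Let $a$ have $k$ bits, and put $f_0=0$. Let $f_1$ indicate that the fraction of zeros in $a$ lies in $[\alpha-\eta/2,\,\beta+\eta/2]$. This function has polynomial-size formulas, and the distance between the samplers is $\Pr[f_1=1]$.

By Hoeffding's inequality, this probability is at least $1-2e^{-\eta^2k/2}$ for $p\in[\alpha,\beta]$. It is at most $2e^{-\eta^2k/2}$ for $p$ outside $[\alpha-\eta,\beta+\eta]$. We apply Theorem 4 with $\delta=\min(\alpha,1-\beta)$.

**Part 3.** Let $f_0$ output ten independent copies of the generator on $k$-bit seeds, and let $f_1$ output a uniform string of the same length. Their distance is at least $1-2^{-10}$.

Suppose that an efficient DropGNN has non-negligible advantage at some $p=p(\gamma)$. Given polynomially many samples, turn each into a tree by Theorem 4, evaluate the GNN at the roots, and aggregate the results. This is a polynomial-size randomized circuit, since hardwiring polynomially many digits of $p$ simulates the biased coins with negligible error. It distinguishes independent outputs of the generator from uniform strings. By a hybrid argument, this contradicts the security of the generator. ∎
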